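# Minimizing the maximum error of a linear separator in odd dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $n$ red and blue points in general position in $\mathbb{R}^d$ that no hyperplane separates. For $d\ge 4$, a hyperplane minimizing the largest distance to a misclassified point can be found in $O(n^{\lceil d/2\rceil})$ time. We lower this exponent for every fixed odd $d\ge 5$, with a deterministic real-RAM algorithm that takes $O(n^{\lceil d/2\rceil-1/(4d^3)})$ time. The coordinates may be arbitrary real numbers. In the same dimensions, the same bound holds for the width of a point set in general position.

## 1 Introduction

Let $R$ and $B$ be nonempty sets of red and blue points in $\mathbb{R}^d$, with $n$ points in total. We take $P=R\cup B$ to be in *general position*, so that a hyperplane contains at most $d$ of its points. We also take $R$ and $B$ to be linearly inseparable. An oriented hyperplane $H$ has a red side and a blue side, and $\Xi$ denotes the set of points strictly on the wrong side.

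Aronov, Garijo, Núñez-Rodríguez, Rappaport, Seara and Urrutia [3] study four ways of assigning a cost $s(H)$ to $H$. We are concerned with the first of them, the *MinMax criterion*:

$$s(H)=\max_{x\in\Xi}\operatorname{dist}(x,H).$$

For $d\ge4$ their bound for minimizing this cost is $O(n^{\lceil d/2\rceil})$. We prove that for every fixed odd $d\ge5$ the minimum can be found in time

$$O\big(n^{\lceil d/2\rceil-1/(4d^3)}\big)$$

(Theorem 4.2). The saving in the exponent is small and the hidden constants are large. We obtain no improvement for even $d$ or for the other three criteria.

The algorithm divides the problem into many small subproblems. In each of them it preprocesses the red points and turns the blue points into queries. This saves time only if many subproblems have the same red points. Our main tool, Theorem 3.5, refines the subproblems so that they do.

Throughout, $d$ is a constant. We work on the real RAM, with the usual convention that an operation on a constant number of polynomials of constant degree, in a constant number of variables, takes constant time.

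## 2 MinMax

As in [3], we begin by fixing the normal of $H$, which leaves a one-dimensional problem. For $u\in\mathbb{R}^d$ put

$$\omega(u)=\max_{r\in R}\langle u,r\rangle-\min_{b\in B}\langle u,b\rangle .$$

Since the sets are inseparable, $\omega(u)\ge0$ for every $u$.

**Observation 2.1** ([3]). For $u\neq0$, the least cost of a hyperplane with red side of the form $\langle u,x\rangle\le\theta$ is $\omega(u)/(2\|u\|)$. It is attained when $\theta$ is midway between $\max_r\langle u,r\rangle$ and $\min_b\langle u,b\rangle$.

We therefore have to minimize $\omega$ over unit vectors. The minimum is the penetration depth of the convex hulls of $R$ and $B$. For $R=B$ the same expression gives the width.

### 2.1 $d\le3$

The bounds in [3] are $\Theta(n)$ on the line, $\Theta(n\log n)$ in the plane, and $O(n^2)$ in space. For the width in $\mathbb{R}^3$, Chazelle et al. [10] gave a subquadratic algorithm, and Agarwal and Sharir [2] obtained expected time $O(n^{3/2+\varepsilon})$. Agarwal et al. [1] proved the latter bound for penetration depth, so it also holds for MinMax. These algorithms handle antipodal pairs of edges in batches, by searching among algebraic surfaces. We borrow that general plan, but form the batches differently.

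### 2.2 $d\ge4$

Every direction is represented by a point on the boundary of the cube $[-1,1]^d$. We treat the $2d$ facets of the cube one at a time. After permuting coordinates and changing signs, the current facet consists of the vectors $\bar a=(a,1)$ with $a\in[-1,1]^{d-1}$. Put

$$M=1+\max_{x\in P}\|x\|_1,\qquad X_0=[-1,1]^{d-1}\times[-M,M],\qquad X=X_0\times[-M,M].$$

Each input point imposes a linear *constraint* on $(a,y,z)\in X$:

$$y\ge\langle\bar a,r\rangle\quad(r\in R),\qquad\qquad z\ge-\langle\bar a,b\rangle\quad(b\in B).$$

Let $Q\subset X\subset\mathbb{R}^{d+1}$ be the polytope on which all constraints hold. It has $(0,M-\frac12,M-\frac12)$ as an interior point. Define

$$F(a,y,z)=\frac{y+z}{\sqrt{1+\|a\|^2}} .$$

**Observation 2.2.** The minimum of $F$ on $Q$ equals the minimum of $\omega(\bar a)/\|\bar a\|$ over the current facet. On any nonempty polytope contained in $Q$, the function $F$ is nonnegative and attains its minimum at a vertex.

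Indeed, for fixed $a$ the least value of $y+z$ on $Q$ is $\omega(\bar a)\ge0$. Moreover, the set $\{F\ge t\}$ is convex for every $t\ge0$.

Constructing $Q$ and inspecting its vertices takes $O(n^{\lceil d/2\rceil})$ time. This is essentially the method of [3], and the one described by Chan [6] for the width. We know of no published exact algorithm with a smaller exponent for any $d\ge4$; for approximation algorithms see [4, 6]. Listing all candidate directions cannot do better, because the Minkowski sum of two $n$-vertex polytopes in $\mathbb{R}^d$ can have $\Theta(n^{\lceil d/2\rceil})$ facets [13].

We use the following known facts. All dimensions in them are constant and all algorithms are deterministic.

1. **Convex hulls** [7]. For $e\ge4$, a polytope in $\mathbb{R}^e$ given by $N$ points or by $N$ halfspaces has $O(N^{\lfloor e/2\rfloor})$ faces. It can be constructed and triangulated within the same bound on time and size.

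2. **Small halfspace ranges** [11]. A set of $N$ points in general position in $\mathbb{R}^e$ has $O(N^{\lfloor e/2\rfloor}k^{\lceil e/2\rceil})$ subsets of size at most $k$ that are cut off by open halfspaces.

3. **Cuttings** [8]. A simplex whose interior is crossed by $N$ hyperplanes can be subdivided, in $O(N)$ time, into $O(1)$ simplices whose interiors are each crossed by at most $N/2$ of them.

4. **Shallow cuttings** [15]. Let $N$ closed halfspaces and a box in $\mathbb{R}^e$, $e\ge4$, have a common interior point. Let $1\le k\le N$ and fix $\varepsilon>0$. The points of the box that violate at most $k$ halfspaces can be covered by $O((N/k)^{\lfloor e/2\rfloor+\varepsilon})$ full-dimensional simplices contained in the box. The *conflict list* of each simplex, consisting of the halfspaces that do not contain it, has size at most $Ck$, where $C=C(e,\varepsilon)$. The simplices and their lists are found in $O(k(N/k)^{\lfloor e/2\rfloor+\varepsilon})$ time. This form follows by applying the shallow cutting lemma recursively with a constant parameter.

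5. **Point location** [9]. Given $N$ polynomials of constant degree on $\mathbb{R}^\nu$, $\nu\ge2$, one can build in $O(N^{2\nu+1})$ time a search tree that takes any query point to a leaf in $O(\log N)$ time. Each polynomial has the same sign ($+$, $-$ or $0$) at all points reaching a given leaf. The tree is obtained by applying the sign-invariant stratification of [9] recursively.

## 3 Conflict lists

From now on $d=2m+1\ge5$, the number $n$ is sufficiently large, and $\varepsilon>0$ is a small constant. We set

$$k=\big\lceil n^{1/(4d^3-1)}\big\rceil .$$

This section deals only with the red constraints. They do not involve $z$, so we work in $\mathbb{R}^d$. For $w=(a,y)\in\mathbb{R}^d$ let

$$K(w)=\{r\in R:\langle\bar a,r\rangle>y\}$$

be the set of red points whose constraints fail at $w$. For a simplex $T$ let $K(T)=\bigcup_{w\in T}K(w)$ be its conflict list. By linearity, it suffices to take this union over the vertices of $T$. A $d$-simplex $T\subset X_0$ is *shallow* if $|K(T)|\le k$.

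A *cap* is a set $K(w)$ with $w\in X_0$ and $|K(w)|\le k$. By Fact 2, the family $\mathcal K$ of all caps has size $O(n^mk^{m+1})$. The list of a shallow simplex is a union of $d+1$ caps, which may be unrelated to one another, so there can be many more lists than caps. We show that after covering each shallow simplex by a few smaller ones, only $n^mk^{O(1)}$ different lists occur.

### 3.1 Canonical sets

A *part* of a cap $G$ is a set of the form $G\cap K(w)$ with $w\in\mathbb{R}^d$. The parts of $G$ are determined by the faces of an arrangement of at most $k$ hyperplanes. Hence there are $O(k^d)$ of them, and they can be listed in $O(k^{d+1})$ time. Note that the intersection of two caps is a part of each of them.

**Lemma 3.1.** *In $O(n^{m+\varepsilon}k^{2d})$ time we can construct families*

$$\mathcal K=\mathcal K_0\supseteq\mathcal K_1\supseteq\dots\supseteq\mathcal K_h=\emptyset,\qquad h=O(1),$$

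*with the following properties.*

*(i) If a set $A$ is a part of more than $k$ members of $\mathcal K_i$, then it is a part of some member of $\mathcal K_{i+1}$.*

*(ii) Given $i$ and a set $A$ of at most $k$ red points, in $O(k\log n)$ time we can find a member of $\mathcal K_i$ having $A$ as a part, or report that there is none.*

*Proof.* Apply Fact 4 to the red constraints in $X_0$. In each resulting simplex, enumerate the faces of the arrangement of its $O(k)$ conflicting hyperplanes, and record the sets $K(w)$ of size at most $k$. After duplicates are removed we have $\mathcal K$. Then list all parts of all caps. We store sets as sorted lists of indices.

Suppose that $\mathcal K_i$ is known, and let $V_i(A)$ be the family of its members having $A$ as a part. Let $\mathcal K_{i+1}$ be a greedy hitting set for all families $V_i(A)$ with more than $k$ members. This gives (i).

If $|\mathcal K_i|\le k$, there is nothing to hit and $\mathcal K_{i+1}=\emptyset$. Otherwise, every family to be hit contains more than a fraction $k/|\mathcal K_i|$ of $\mathcal K_i$. By averaging, each greedy choice hits at least that fraction of the remaining families. There are polynomially many families, so

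$$|\mathcal K_{i+1}|=O\big(|\mathcal K_i|\,k^{-1}\log n\big).$$

Since $k$ is at least a fixed positive power of $n$, the process ends after $h=O(1)$ rounds.

For (ii), keep the parts of the members of each $\mathcal K_i$ in a sorted table. There are $O(n^mk^{m+1+d})$ pairs consisting of a cap and one of its parts, and each takes $O(k)$ space. Sorting and the greedy algorithm cost only an additional logarithmic factor. As $m+d+2\le2d$, the time bound follows. ∎

A *token* is a pair $(G,i)$ with $G\in\mathcal K_i$, and $i$ is its *rank*. A cap $K$ *pins* the token $(G,i)$ if no member of $\mathcal K_{i+1}$ has $K\cap G$ as a part. Define

$$K^*=\bigcup\{G: K\text{ pins }(G,i)\text{ for some }i\}.$$

A set $Y\subseteq R$ is *canonical* if it is a union of $d+1$ caps and $Y\subseteq K^*$ for some cap $K$. The algorithm never constructs the sets $K^*$; they serve only for counting.

The definition of pinning is in the spirit of the halving argument in online learning [14]. Either $K\cap G$ nearly identifies $G$ within $\mathcal K_i$, or it is contained in a member of a much smaller family.

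**Lemma 3.2.** *There are $O(n^mk^{d^3})$ canonical sets.*

*Proof.* Fix a cap $K$, a part $A$ of $K$, and a rank $i$. Suppose that $K$ pins some token $(G,i)$ with $K\cap G=A$. Then no member of $\mathcal K_{i+1}$ has $A$ as a part. By Lemma 3.1(i), at most $k$ members of $\mathcal K_i$ have $A$ as a part, and every such $G$ is among them. Summing over $A$ and $i$, we see that $K$ pins $O(k^{d+1})$ tokens. Thus $|K^*|=O(k^{d+2})$.

A cap contained in $K^*$ is a subset of $K^*$ of size at most $k$ cut off by an open halfspace. By Fact 2 there are $O(k^{(d+2)m+m+1})$ such caps. A canonical set is specified by $K$ and by $d+1$ of them. The number of canonical sets is therefore

$$O\Big(n^mk^{m+1}\cdot k^{(d+1)((d+2)m+m+1)}\Big)=O\big(n^mk^{d(d+1)(d+2)/2}\big).$$

Finally, $d(d+1)(d+2)/2\le d^3$ for $d\ge5$. ∎

### 3.2 Covering a simplex

Given a shallow simplex and a few tokens, we would like to find a point of the simplex whose cap pins all the tokens. Inspecting all $O(k^d)$ caps that occur in the simplex would be too slow. We use a multidimensional binary search instead. Convexity has been used to obtain logarithmic searches in a related setting by Grebennikov et al. [12]. Our search rests on the following standard fact.

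**Observation 3.3.** If $Z$ is a union of $D$ convex polytopes in $\mathbb{R}^e$, $e\ge1$, then $\mathbb{R}^e\setminus Z$ has at most $2^D$ bounded components.

For nonempty $Z$, Alexander duality shows that the number of bounded components is the reduced Betti number of $Z$ in dimension $e-1$. By the nerve theorem [5], $Z$ is homotopy equivalent to a simplicial complex on at most $D$ vertices. That complex has at most $2^D$ faces.

Given tokens $(G_1,i_1),\dots,(G_D,i_D)$, a *$j$-witness* for a point $w$ is a cap $G'\in\mathcal K_{i_j+1}$ such that

$$K(w)\cap G_j\subseteq G'.$$

If $K(v)\subseteq K(w)$, then a $j$-witness for $w$ is also a $j$-witness for $v$.

**Lemma 3.4.** *Suppose we are given a shallow simplex $T$, its list $K(T)$, and $D=O(1)$ tokens. In $k\log^{O(1)}n$ time we can find one of the following:*

*(a) a point $w\in T$ such that $K(w)$ pins all $D$ tokens;*

*(b) sets $W_1,\dots,W_D\subset T$ of total size $O(\log^dn)$ with $T=\bigcup_j\operatorname{conv}(W_j)$, together with a $j$-witness for every point of $W_j$.*

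*Proof.* To *probe* a point $w\in T$, we compute $K(w)$ from $K(T)$. It is a cap, because $T$ is shallow. For each $j$ we look up $K(w)\cap G_j$ in the table for $\mathcal K_{i_j+1}$. If all lookups fail, then $w$ satisfies (a) and we stop. Otherwise we obtain an index $j$ and a $j$-witness for $w$. A probe costs $O(k\log n)$ time. Assume from now on that no probe produces (a).

We show by induction on $e$ how to achieve (b) for any $e$-simplex $\Delta\subseteq T$ in place of $T$, with $O(\log^en)$ points and in $k\log^{O(1)}n$ time. For $e=0$ one probe suffices.

Let $e\ge1$. Say that a red point $r$ *crosses* a simplex if the affine function $\langle\bar a,r\rangle-y$ takes both positive and negative values on it. Only members of $K(T)$ can cross a simplex contained in $T$.

We maintain sets $W_j\subset\Delta$ with their witnesses, and write $Z=\bigcup_j\operatorname{conv}(W_j)$. We also maintain a family of *active* $e$-simplices in $\Delta$. They have disjoint relative interiors, and together with $Z$ they cover $\Delta$. Initially the $W_j$ are empty and $\Delta$ alone is active. In one round, each active simplex $\sigma$ is treated as follows.

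- Suppose that no red point crosses $\sigma$. Probe its barycenter $c$, obtaining a $j$-witness for some $j$. A function $\langle\bar a,r\rangle-y$ that is positive at a vertex $v$ of $\sigma$ is nonnegative on $\sigma$, and hence positive at $c$. Thus $K(v)\subseteq K(c)$. Add all vertices of $\sigma$ to $W_j$ with the same witness. Now $\sigma\subseteq Z$.

- Otherwise, use Fact 3 to subdivide $\sigma$ into $O(1)$ children, each crossed by at most half as many red points as $\sigma$. Apply the induction hypothesis to every facet of every child, and add the resulting points to the corresponding sets $W_j$. Now the relative boundary of every child lies in $Z$.

At the end of the round, the children not contained in $Z$ become the new active simplices. This preserves the covering invariant.

Each new active simplex has its relative boundary in $Z$ and has a point outside $Z$. Its relative interior therefore contains a whole component of $\operatorname{aff}(\Delta)\setminus Z$. Different active simplices contain different components. By Observation 3.3, at most $2^D$ simplices are active in any round.

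The number of red points crossing an active simplex is at least halved in every round. Hence no active simplex remains after $O(\log k)$ rounds, and then $Z=\Delta$. Each round makes $O(1)$ calls in dimension $e-1$, so we collect $O(\log^en)$ points in total.

Apart from these calls, a round uses $O(1)$ probes, cuttings and containment tests. To test whether a child lies in $Z$, form the arrangement in $\operatorname{aff}(\Delta)$ of its facet hyperplanes and of all hyperplanes spanned by the collected points. Since $Z$ is closed, it suffices to test one point in each open cell inside the child. This takes $\log^{O(1)}n$ time, which completes the induction. ∎

**Theorem 3.5.** *After the preprocessing of Lemma 3.1, any shallow simplex $T$, given with $K(T)$, can be covered by $\log^{O(1)}n$ simplices $T'\subseteq T$ whose lists $K(T')$ are canonical. These simplices and their lists are found in $k\log^{O(1)}n$ time.*

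*Proof.* We give a recursive procedure. Its input is a shallow simplex $T$ and a list of tokens $(G_1,i_1),\dots,(G_D,i_D)$ satisfying

$$K(T)\subseteq G_1\cup\dots\cup G_D. \tag{1}$$

The initial tokens are $(K(v),0)$ for the $d+1$ vertices $v$ of $T$.

Apply Lemma 3.4. In case (a), inclusion (1) gives $K(T)\subseteq K(w)^*$. Since $K(T)$ is a union of $d+1$ caps, it is canonical, and we output $T$.

In case (b), consider for every $j$ all $d$-simplices with vertices in $W_j$. There are $\log^{O(1)}n$ of them. They cover every full-dimensional set $\operatorname{conv}(W_j)$. Their union is thus closed and contains almost all of $T$, so it equals $T$.

Let $T'$ be one of these simplices, with vertices $v_0,\dots,v_d\in W_j$ and $j$-witnesses $G'_0,\dots,G'_d$. We compute $K(T')$ from $K(T)$ and recurse on $T'$, replacing the token $(G_j,i_j)$ by

$$(G'_0,i_j+1),\ \dots,\ (G'_d,i_j+1)$$

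and keeping the other tokens. Inclusion (1) is preserved, because $K(T')\subseteq K(T)$ and

$$K(T')\cap G_j=\bigcup_{l=0}^d\big(K(v_l)\cap G_j\big)\subseteq\bigcup_{l=0}^dG'_l .$$

To bound the recursion, give a token of rank $i$ the weight $(d+2)^{h-i}$. All ranks are smaller than $h$, so the weights are positive integers. A replacement lowers the total weight by

$$(d+2)^{h-i}-(d+1)(d+2)^{h-i-1}\ge1 .$$

Both the depth of the recursion and the number $D$ of tokens are therefore at most the initial weight $(d+1)(d+2)^h=O(1)$. In particular, Lemma 3.4 applies at every call. Each call has $\log^{O(1)}n$ children and takes $k\log^{O(1)}n$ time, which gives the stated bounds. ∎

## 4 MinMax for odd $d\ge5$

For $Y\subseteq R$, let $Q_Y\subseteq\mathbb{R}^{d+1}$ be the set on which the constraints of $Y$ hold. A simplex $\sigma\subset\mathbb{R}^{d+1}$, of any dimension, is a *query for $Y$* if $\sigma\cap Q_Y=\sigma\cap Q$. To *answer* the query is to find a minimizer of $F$ on $\sigma\cap Q$, or to report that this set is empty.

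**Lemma 4.1.** *If $|Y|\le k$, any sequence of $t$ queries for $Y$ can be answered online in $O(k^{3d^3-2}+t\log n)$ total time.*

*Proof.* Describe $\sigma$ by its vertices $v_0,\dots,v_{d+1}$, with repetitions if necessary. The query is then a point $v\in\mathbb{R}^\nu$, where $\nu=(d+1)(d+2)$. Put $x(\lambda)=\sum_i\lambda_iv_i$ and

$$\Lambda=\Big\{\lambda\in\mathbb{R}^{d+2}:\ \lambda\ge0,\ \sum_i\lambda_i=1,\ x(\lambda)\in Q_Y\Big\}.$$

Then $x(\Lambda)=\sigma\cap Q$, and every vertex of this polytope is the image of a vertex of $\Lambda$. By Observation 2.2, it suffices to minimize $F(x(\lambda))^2$ over the vertices of $\Lambda$.

A vertex of $\Lambda$ is the unique solution of a square linear system. The system consists of the equation $\sum_i\lambda_i=1$, the equations $\lambda_i=0$ for $i$ in some set $I$, and the constraints of some set $J\subseteq Y$ taken with equality. Here $|I|+|J|=d+1$. At such a vertex, $\langle\bar a,r\rangle\le y$ for all $r\in Y$, with equality on $J$. So $J$ is empty or lies in a supporting hyperplane of $\operatorname{conv}(Y)$. By general position, a nonempty $J$ is the vertex set of a face of $\operatorname{conv}(Y)$. By Fact 1, we can thus list $O(k^m)$ *candidates* $(I,J)$, independent of the query, which account for all vertices of $\Lambda$.

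Fix a candidate, and let $\delta(v)$ be the determinant of its system. When $\delta\ne0$, let $\lambda$ be the solution and write $x(\lambda)=(a,y,z)$. By Cramer's rule, $\delta$ and the coordinates of $\delta\lambda$ and $\delta x(\lambda)$ are polynomials of constant degree in $v$. Call the candidate *feasible* if $\delta\neq0$ and $\lambda\in\Lambda$. Feasibility is decided by the signs of $O(k)$ polynomials of constant degree. The value of a feasible candidate is

$$F^2=\frac{(\delta y+\delta z)^2}{\delta^2+\|\delta a\|^2}.$$

The denominator is positive, so two feasible candidates are compared by the sign of one more polynomial of constant degree.

Altogether, the signs of $N=O(k^{m+1}+k^{2m})=O(k^{2m})$ polynomials determine a best feasible candidate, or show that none exists. Build the search tree of Fact 5 for them. The first time a query reaches a leaf, evaluate all $N$ polynomials and store the best candidate, or its absence, at that leaf. Any later query reaching the leaf only has to solve the system of the stored candidate.

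Each query costs $O(\log n)$ time, apart from a one-time total of $O(N^{2\nu+2})$ for the tree and its leaves. This total is $O(k^{4m(\nu+1)})$, and for $d\ge5$,

$$4m(\nu+1)=2(d-1)(d^2+3d+3)=2d^3+4d^2-6\le3d^3-2 .\qquad∎$$

The following algorithm is run once for each of the $2d$ facets of the cube, and the cheapest separator found is returned.

**Algorithm 1: Odd-MinMax-separator**

1. Construct the families and tables of Lemma 3.1.
2. Apply Fact 4 to all $n$ constraints in $X\subset\mathbb{R}^{d+1}$, with parameter $\lfloor k/C\rfloor$. This covers $Q$ by simplices $\Sigma$, each with a red conflict list $R_\Sigma$ and a blue conflict list $B_\Sigma$ of size at most $k$.
3. **For** each simplex $\Sigma$ **do**:

   (a) Project $\Sigma$ to the coordinates $(a,y)$ and triangulate the image into $O(1)$ $d$-simplices. Their lists are subsets of $R_\Sigma$, so they are shallow. Cover them by Theorem 3.5, obtaining a family $\mathcal T_\Sigma$ of simplices with canonical lists.

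   (b) Compute a triangulation $\mathcal S_\Sigma$ of the $d$-dimensional polytope
   $$\{(a,z)\in X_0:\ z\ge-\langle\bar a,b\rangle\text{ for all }b\in B_\Sigma\}.$$

   (c) For each $T\in\mathcal T_\Sigma$, look up $K(T)$ in a dictionary shared by all $\Sigma$. If it is new, create the structure of Lemma 4.1 for it.

   (d) For each $T\in\mathcal T_\Sigma$ and each $S\in\mathcal S_\Sigma$, triangulate the polytope
   $$\{(a,y,z)\in\Sigma:\ (a,y)\in T,\ (a,z)\in S\}$$
   into $O(1)$ simplices $\sigma$. Answer each $\sigma$ as a query for $K(T)$.
4. Let $(a,y,z)$ be the answer with the least value of $F$. Report the hyperplane with red side $\langle\bar a,x\rangle\le(y-z)/2$ and its cost $F(a,y,z)/2$.

**Theorem 4.2.** *Let $d\ge5$ be a fixed odd integer. For $n$ linearly inseparable red and blue points in general position in $\mathbb{R}^d$, the* MinMax *problem can be solved deterministically on the real RAM in time*

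$$O\big(n^{\lceil d/2\rceil-1/(4d^3)}\big).$$

*Proof.* Consider a simplex $\sigma$ created in step 3(d). The blue constraints outside $B_\Sigma$ hold on $\sigma$ because $\sigma\subseteq\Sigma$. Those in $B_\Sigma$ hold because $\sigma$ projects into $S$. The red constraints outside $K(T)$ hold because $\sigma$ projects into $T$. As $\sigma\subseteq X$, it follows that $\sigma$ is a query for $K(T)$.

Conversely, every point of $Q$ lies in some $\Sigma$, and its two projections lie in members of $\mathcal T_\Sigma$ and $\mathcal S_\Sigma$. The queries therefore cover $Q$, and step 4 finds the minimum of $F$ on $Q$. At a minimizer, $y=\max_r\langle\bar a,r\rangle$ and $z=-\min_b\langle\bar a,b\rangle$. Correctness follows from Observations 2.1 and 2.2.

For the running time, recall that $k^{4d^3-1}=\Theta(n)$. Step 1 takes $O(n^{m+\varepsilon}k^{2d})=O(n^{m+1}/k)$ time.

Since $\lfloor(d+1)/2\rfloor=m+1$, step 2 produces $O((n/k)^{m+1+\varepsilon})$ simplices in $O(k(n/k)^{m+1+\varepsilon})$ time. For each of them, $|\mathcal T_\Sigma|=\log^{O(1)}n$ by Theorem 3.5. The polytope in step 3(b) lies in $\mathbb{R}^d$, so $|\mathcal S_\Sigma|=O(k^m)$ by Fact 1. Leaving aside the one-time cost of each structure of Lemma 4.1, we spend $k^m\log^{O(1)}n$ time on $\Sigma$. The sum over all $\Sigma$ is

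$$(n/k)^{m+1+\varepsilon}\,k^m\log^{O(1)}n=O\big(n^{m+1+2\varepsilon}/k\big),$$

which also bounds the time of step 2.

A structure is created only for a canonical set, and only once for each. By Lemmas 3.2 and 4.1, the one-time costs add up to

$$O\big(n^mk^{d^3}\cdot k^{3d^3-2}\big)=O\big(n^{m+1}/k\big).$$

The total time is $O(n^{m+1+2\varepsilon-1/(4d^3-1)})$. Since $m+1=\lceil d/2\rceil$, it remains to choose $\varepsilon$ with

$$2\varepsilon\le\frac1{4d^3-1}-\frac1{4d^3}.\qquad∎$$

The proof uses only the general position of $R$ and the inequality $\omega\ge0$. The inequality holds whenever the two convex hulls intersect, and in particular when $R=B$.

**Corollary 4.3.** *For fixed odd $d\ge5$, the width of $n$ points in general position in $\mathbb{R}^d$ can be computed deterministically on the real RAM in $O(n^{\lceil d/2\rceil-1/(4d^3)})$ time. The same holds for the penetration depth of two intersecting polytopes, each given as the convex hull of at most $n$ points in general position.*

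The parity of $d$ matters in step 3(b). For odd $d$, a subproblem may have order $k^{m+1}$ vertices, while its blue polytope has only $O(k^m)$ faces. For even $d$ both bounds are $O(k^{d/2})$, and the method saves nothing.

**Table 1: Summary of results for MinMax.**

| Dimension | Earlier bound | This paper |
|---|---|---|
| $d=1$ | $\Theta(n)$ [3] | — |
| $d=2$ | $\Theta(n\log n)$ [3] | — |
| $d=3$ | $O(n^2)$ [3]; $O(n^{3/2+\varepsilon})$ expected [1] | — |
| even $d\ge4$ | $O(n^{d/2})$ [3, 6] | — |
| odd $d\ge5$ | $O(n^{(d+1)/2})$ [3, 6] | $O(n^{(d+1)/2-1/(4d^3)})$ |
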